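# MINIMAX RATES FOR POINTWISE SUB-DATA SELECTION IN KERNEL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies regression in a reproducing kernel Hilbert space (RKHS) when each test point may use only $n$ of the $N$ available responses. We determine the minimax integrated mean squared error (IMSE) up to a constant factor for every bounded kernel, every covariate distribution and all $n\le N$. The lower bound covers sequential, response-dependent selection. For eigenvalues of order $j^{-k}$, one convex program without tuning parameters attains this risk. Under a localization condition with exponent $\beta$, the rate is $n^{-k/(k+1-2\beta)}+N^{-k/(k+1)}$, and this is sharp. Under eigenvalue decay alone we find two exact thresholds. The worst-case risk has smaller order than the simple random sampling rate if and only if $N$ is superpolynomial in $n$. It has order $1/n$ if and only if $\log N\gtrsim n^{1/k}$.

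## 1 INTRODUCTION

Kernel methods are often applied to data sets too large to use in full. If the kernel eigenvalues have order $j^{-k}$, kernel ridge regression on $N$ observations has the minimax IMSE $N^{-k/(k+1)}$ (Caponnetto & De Vito, 2007). A simple random sample (SRS) of size $n$ therefore gives $n^{-k/(k+1)}$. We ask how much better one can do by choosing a separate sub-data for each test point.

Most selection methods choose one sub-data for all test points. Wang et al. (2019) do so for linear models. Vayness & Sangnier (2026) optimize the asymptotic covariance of a subsampled RKHS estimator whose penalty has a positive limit. Design for a single target goes back to Elfving (1952), and kernel versions were developed by Gramacy & Apley (2015), Mutný & Krause (2022) and Hübotter et al. (2024). Backurs et al. (2020) bound the number of labels per query for Lipschitz functions. To our knowledge, none of these works determines the minimax IMSE as a function of both $n$ and $N$.

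The closest result is Theorem 2 of Anonymous (n.d.), which we call the source paper. For a test point $x$, it samples with probabilities $\omega_i(x)$ derived from absolute ridge weights. It assumes
$$\omega_{x,j}:=\mathbb E\sum_{i=1}^N\omega_i(x)\psi_j^2(X_i)\asymp j^\beta,$$
where the $\psi_j$ are the eigenfunctions. It states the rates $n^{-k/(k+1-2\beta)}$, $n^{-1}\log n$ and $n^{-1}$ for $\beta<1/2$, $\beta=1/2$ and $\beta>1/2$, and gives no minimax lower bound. However, $\omega_{x,j}\le\min\{N,\|\psi_j\|_\infty^2\}$. With $\beta>0$, the assumption therefore cannot hold for all $j$ at any finite $N$. For uniformly bounded eigenfunctions it also fails as $N\to\infty$. The remaining case $\beta=0$ gives the SRS rate.

We improve that theorem in three ways.

1. Theorem 1 gives the optimal risk for each kernel and each covariate distribution. When $\lambda_j\asymp j^{-k}$, a single estimator attains it without knowing the distribution, $k$, the noise level or the norm of the target.
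2. Theorem 2 obtains the source paper's exponents under a different condition, which can be satisfied. It removes the logarithm at $\beta=1/2$, identifies the necessary term in $N$, and proves matching lower bounds.
3. Theorem 3 beats SRS with no localization assumption, and identifies the pool sizes needed to do so and to reach the rate $1/n$.

Several ideas in the proofs are borrowed. The duality between linear estimators and prior covariances follows Donoho (1994) and Pathak et al. (2024), and we combine it with the van Trees argument (Gill & Levit, 1995). The leave-one-out use of exchangeability follows Haussler et al. (1994). The main new tool is Lemma 2, which reproduces an arbitrary subspace while controlling three matrix norms. Its proof builds on the entrywise-power method of Welch (1974), Alon (2009) and Latała & Nayar (2019). Kosov & Temlyakov (2023) discuss a related problem for generalized de la Vallée Poussin kernels.

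Section 2 sets out the model and the method. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 SUB-DATA SELECTION IN REPRODUCING KERNEL HILBERT SPACES

Let $X_0,\dots,X_N$ be independent with law $\mu$, where $X_0$ is the test point, and let
$$y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\dots,N.$$
The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of the covariates. The upper bounds use only their mean and variance. Throughout, $2\le n\le N$.

The kernel $K$ is measurable, has a separable RKHS $\mathcal H$ with unit ball $\mathcal B$, and satisfies $K(x,x)\le1$. Write $K_x=K(x,\cdot)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$ in $L^2(\mu)$, with orthonormal eigenfunctions $\psi_j$.

For $k>1$, let $\mathcal K_k$ be the class of such pairs $(K,\mu)$ with $\lambda_j\le j^{-k}$. Call a pair in $\mathcal K_k$ *regular* if also $\lambda_j\ge c_0j^{-k}$ for some $c_0>0$. Every bounded kernel with $\lambda_j\asymp j^{-k}$ is regular after rescaling. Boundedness takes the place of the source paper's fourth-moment condition, and it holds for all kernels in that paper's experiments.

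A *selection rule* sees $X_0,\dots,X_N$ and an independent random seed. It reads at most $n$ responses, each choice possibly depending on the earlier responses, and returns $\hat f(X_0)$. Define
$$\mathrm{IMSE}=\mathbb E\{\hat f(X_0)-f_0(X_0)\}^2,\qquad \mathcal R_{n,N}(K,\mu)=\inf_{\text{rules}}\ \sup_{f_0\in\mathcal B}\mathrm{IMSE}.$$
Rules in this infimum may know $K$, $\mu$ and $\sigma$. The constants in $\lesssim$ and $\asymp$ may depend on $k$, $\sigma$ and the constants in the hypotheses, but never on $n$ or $N$.

### 2.1 Proposed Method

For a vector $v$, put $\operatorname{pen}(v)=\|v\|_1^2/n+\|v\|_2^2$. Let $M=N+1$, and let $\mathbf K$ be the Gram matrix of $X_0,\dots,X_N$. For an $M\times M$ matrix $W$ with rows $W_i$, define
$$J(W)=\frac1M\|(I-W)\mathbf K^{1/2}\|_{\rm op}^2+\frac1M\sum_{i=0}^N\operatorname{pen}(W_i).$$
The first term equals $\sup_{f\in\mathcal B}M^{-1}\sum_i\{f(X_i)-\sum_jW_{ij}f(X_j)\}^2$. The function $J$ is strictly convex and coercive.

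**Algorithm 1** Leave-one-out weighted resampling

1. **Weights.** Find the unique minimizer $\hat W$ of $J$ among matrices with zero diagonal. Put $V=J(\hat W)$ and $v_i=\hat W_{0i}$ for $1\le i\le N$.
2. **Resampling.** If $v=0$, return $0$. Otherwise draw $i_1,\dots,i_n$ independently with probabilities $|v_i|/\|v\|_1$.
3. **Estimate.** Return $\hat f(X_0)=n^{-1}\|v\|_1\sum_{t=1}^n\operatorname{sign}(v_{i_t})\,y_{i_t}$.

Steps 2 and 3 form the estimator of Hansen & Hurwitz (1943). Sampling in proportion to absolute weights is also used by Elfving and by the source paper. The difference lies in Step 1, where the weights themselves are optimized for the budget $n$.

## 3 THEORETICAL JUSTIFICATION

### 3.1 Minimax Risk for a Given Kernel

**Lemma 1.** *Let $f_0\in\mathcal H$, and let $v$ be any function of the covariates. Conditionally on the covariates, Steps 2 and 3 have mean squared error at most*
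$$\Big\{f_0(X_0)-\sum_iv_if_0(X_i)\Big\}^2+(\|f_0\|_{\mathcal H}^2+\sigma^2)\operatorname{pen}(v).\tag{1}$$
*Algorithm 1 satisfies $\mathrm{IMSE}\le(\|f_0\|_{\mathcal H}^2+\sigma^2)\,\mathbb EV$.*

For $w\in L^2(\mu\otimes\mu)$, write $T_wf(x)=\int w(x,z)f(z)\,d\mu(z)$ and
$$D(w)=\sup_{f\in\mathcal B}\|f-T_wf\|_{L^2(\mu)}^2,\quad L(w)=\int\|w(x,\cdot)\|_{L^1(\mu)}^2\,d\mu(x),\quad S(w)=\iint w^2\,d\mu\,d\mu.$$
Set
$$\Phi(w)=D(w)+\frac{L(w)}n+\frac{S(w)}N,\qquad\Phi_{n,N}=\inf_w\Phi(w).$$
The three terms measure the bias, the cost of the budget and the cost of a finite pool.

**Theorem 1.**

*(a) For every pair $(K,\mu)$, with no eigenvalue condition,*
$$\frac{\Phi_{n,N}}{\pi^2+2\sigma^{-2}}\le\mathcal R_{n,N}\le(3+2\sigma^2)\,\Phi_{n,N}.$$

*(b) If $(K,\mu)\in\mathcal K_k$, then $\mathbb EV\le C_k\{\Phi_{n,N}+N^{-k/(k+1)}\}$.*

*(c) If $(K,\mu)$ is regular, then $\Phi_{n,N}\gtrsim n^{-1}+N^{-k/(k+1)}$. Consequently, Algorithm 1 satisfies $\sup_{f_0\in\mathcal B}\mathrm{IMSE}\asymp\mathcal R_{n,N}$.*

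Thus, for a regular pair, no clustering, tuning or sequential scheme with the same budget improves the maximal IMSE of Algorithm 1 by more than a constant factor.

### 3.2 Rates Under Localization

The population analogue of the source paper's ridge weights is
$$w_\lambda(x,z)=\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\psi_j(x)\psi_j(z).$$
For $0\le\beta\le1/2$, consider the condition
$$L(w_\lambda)\le C_0\lambda^{-(1-2\beta)/k}\qquad\text{for }0<\lambda\le1.\tag{$\mathrm L_\beta$}$$

**Theorem 2.** *Let $r_\beta=n^{-k/(k+1-2\beta)}+N^{-k/(k+1)}$.*

*(a) Every pair in $\mathcal K_k$ satisfies $(\mathrm L_0)$ with $C_0=k/(k-1)$. If it satisfies $(\mathrm L_\beta)$, then $\mathbb EV\lesssim r_\beta$.*

*(b) For each $\beta\in[0,1/2)$ and $\alpha\ge1$, there is a regular pair satisfying $(\mathrm L_\beta)$ for which $\mathcal R_{n,N}\asymp r_\beta$ whenever $n\le N\le n^\alpha$. Its kernel is continuous on a compact subset of $\mathbb R$, $\mu$ has a Lebesgue density, and all $\psi_j$ take values $\pm1$.*

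*(c) Suppose $\mathcal H$ is norm-equivalent to the Sobolev space $H^s([0,1]^p)$ with $s>p/2$, and $\mu$ has a density bounded away from $0$ and $\infty$. Then, with $k=2s/p$, we have $\mathcal R_{n,N}\asymp r_{1/2}$ for all $n\le N$, and Algorithm 1 attains this rate.*

By Theorem 1(c), part (a) is sharp at $\beta=1/2$ for every regular pair satisfying $(\mathrm L_{1/2})$. The examples in (b) have $\omega_{x,j}\equiv1$, so the source paper's theorem gives only the SRS rate for them, whatever the value of $\beta$ here. Part (c) covers Matérn kernels, and its upper bound uses classical local polynomial approximation.

### 3.3 Rates Under Eigenvalue Decay Alone

Without localization, an improvement must come from the size of the pool. The next lemma provides it.

**Lemma 2.** *There is an absolute constant $C\ge2$ with the following property. For integers $1\le m\le d$ and any subspace $E\subset\mathbb R^M$ of dimension at most $d$, there is an $M\times M$ matrix $W$ with $Wu=u$ for all $u\in E$ and*
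$$\|W\|_{\rm op}\le C,\qquad\frac1M\sum_i\|W_i\|_1^2\le\frac{Cd}m,\qquad\|W\|_F^2\le\Big(\frac{Cd}m\Big)^{2m}M^{2/3}.$$

The orthogonal projection guarantees only $d$ in the middle bound. The lemma gains a factor $m$ there, and a large pool pays for the larger Frobenius norm.

**Theorem 3.** *Define*
$$q=\frac{\log N}{\log(2+n^{1/k}/\log N)},\qquad Q=\min\Big\{\Big(\frac{\log N}{\log n}\Big)^2,\ \log N\Big\}.$$
*For every $(K,\mu)\in\mathcal K_k$ and every $f_0\in\mathcal H$, Algorithm 1 satisfies*
$$\mathrm{IMSE}\le C_k(\|f_0\|_{\mathcal H}^2+\sigma^2)\big\{(nq)^{-k/(k+1)}+n^{-1}\big\}.$$
*Conversely,*
$$\mathcal R^*_{n,N}:=\sup_{(K,\mu)\in\mathcal K_k}\mathcal R_{n,N}\gtrsim(nQ)^{-k/(k+1)}+n^{-1}.$$

Substitution gives the following as $n\to\infty$.

- $\mathcal R^*_{n,N}=o(n^{-k/(k+1)})$ if and only if $\log N/\log n\to\infty$.
- If $\log N\asymp n^\gamma$ with $0<\gamma<1/k$, then $\mathcal R^*_{n,N}$ has order $n^{-(1+\gamma)k/(k+1)}$, up to a factor $(\log n)^{k/(k+1)}$.
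- $\mathcal R^*_{n,N}\asymp n^{-1}$ if and only if $\log N\gtrsim n^{1/k}$.

## 4 DISCUSSION

The benefit of pointwise selection is governed by the $L^1$ size of approximation kernels. Two kernels with the same eigenvalue decay can behave very differently. A Sobolev kernel reaches the rate $1/n$ with $N\asymp n^{1+1/k}$, whereas the worst kernel needs $\log N\gtrsim n^{1/k}$.

Two limitations remain. First, between the two thresholds, the explicit bounds of Theorem 3 can differ by a factor of order $(\log n)^{k/(k+1)}$. This gap comes from the logarithmic gap between Alon's rank bound and known constructions of nearly orthogonal vectors. Theorem 1 has no such gap.

Second, our budget counts responses. Step 1 is a semidefinite program of size polynomial in $N$, solved for each test point. We claim no saving in running time over full-data ridge regression.

## REFERENCES

N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 18, 2009.

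Anonymous. Optimal sub-data selection for nonparametric function estimation in kernel learning with large-scale data. Manuscript under double-blind review, n.d.

A. Backurs, A. Blum, and N. Gupta. Active local learning. arXiv:2008.13374, 2020.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7, 2007.

D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22, 1994.

T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 34, 1980.

G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 23, 1952.

K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 39, 1953.

R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

R. Gramacy and D. Apley. Local Gaussian process approximation for large computer experiments. *J. Comput. Graph. Statist.*, 24, 2015.

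M. Hansen and W. Hurwitz. On the theory of sampling from finite populations. *Ann. Math. Statist.*, 14, 1943.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.*, 115, 1994.

J. Hübotter, B. Sukhija, L. Treven, Y. As, and A. Krause. Transductive active learning: theory and applications. arXiv:2402.15898, 2024.

E. Kosov and V. Temlyakov. Sampling discretization of the uniform norm and applications. arXiv:2306.14207, 2023.

R. Latała and P. Nayar. Hadamard products and moments of random vectors. arXiv:1907.09812, 2019.

R. Lidl and H. Niederreiter. *Finite Fields*. Cambridge University Press, 2nd edition, 1997.

M. Mutný and A. Krause. Experimental design for linear functionals in reproducing kernel Hilbert spaces. *NeurIPS*, 2022.

R. Pathak, M. Wainwright, and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*, 52, 2024.

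E. Vayness and M. Sangnier. Subsampling for supervised learning in reproducing kernel Hilbert spaces. arXiv:2606.21260, 2026.

H. Wang, M. Yang, and J. Stufken. Information-based optimal subdata selection for big data linear regression. *J. Amer. Statist. Assoc.*, 114, 2019.

L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory*, 20, 1974.

## A PROOF OF THEOREM 1

Write $P(w)=L(w)/n+S(w)/N$ and $b_w(x)=K_x-\int w(x,z)K_z\,d\mu(z)$. Then $\langle f,b_w(x)\rangle_{\mathcal H}=(f-T_wf)(x)$.

Let $\mathcal S$ be the convex set of finite-rank positive operators on $\mathcal H$ with trace at most $1$. Each $\Sigma\in\mathcal S$ is a finite sum
$$\Sigma=\sum_j\tau_j^2\,g_j\otimes g_j,\qquad g_j\text{ orthonormal in }\mathcal H,\quad\sum_j\tau_j^2\le1.\tag{2}$$

We use the minimax theorem of Fan (1953). If $F$ is convex and lower semicontinuous in its first argument on a compact convex set, and concave in its second argument on a convex set, then $\min\sup F=\sup\min F$.

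### A.1 Upper Bound in Part (a)

Fix $w$, and put $v_i=w(X_0,X_i)/N$. Define $\Delta$ by
$$K_{X_0}-\sum_iv_iK_{X_i}=b_w(X_0)+\Delta.$$
Given $X_0$, the vector $\Delta$ is a centered average of $N$ independent terms, and $\|v\|_1$ is an average of $N$ independent terms. Hence $\mathbb E\|v\|_1^2\le L(w)+S(w)/N$ and $\mathbb E\|v\|_2^2=S(w)/N$, and
$$\mathbb E\|\Delta\|_{\mathcal H}^2\le S(w)/N,\qquad\mathbb E\operatorname{pen}(v)\le2P(w).\tag{3}$$
By (1), the IMSE on $\mathcal B$ is at most $D(w)+S(w)/N+2(1+\sigma^2)P(w)\le(3+2\sigma^2)\Phi(w)$.

### A.2 Lower Bound in Part (a)

Fix a rule with maximal IMSE $R$. We may assume that it reads exactly $n$ distinct responses. By clipping, we may also assume $|\hat f|\le1$.

**Step 1: a Bayes bound.** Fix $\Sigma$ as in (2). Put $\phi(x)=(\tau_jg_j(x))_j$ and $\phi_i=\phi(X_i)$. Take $f_0=\theta^\top\phi$, where $\theta$ has density $h(\theta)=\prod_j\cos^2(\pi\theta_j/2)$ on the cube $|\theta_j|\le1$. Then $f_0\in\mathcal B$, and $h$ has Fisher information $\pi^2I$.

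Condition on $Z=(X_0,\dots,X_N)$. Let $R_Z$ be the conditional Bayes risk of the rule, so that $\mathbb ER_Z\le R$. Let $p_i$ be the conditional probability, under the prior, that $y_i$ is read. Then $0\le p_i\le1$ and $\sum_ip_i=n$.

Given the seed, $\theta$ and the successive responses $z_1,\dots,z_n$ have joint density
$$h(\theta)\prod_{t=1}^n\varphi_\sigma(z_t-\theta^\top\phi_{i_t}).$$
Here $\varphi_\sigma$ is the error density, and $i_t$ is a function of $z_1,\dots,z_{t-1}$. The logarithmic derivative with respect to $\theta$ in direction $u$ is
$$\xi=u^\top\nabla\log h(\theta)+\sigma^{-2}\sum_t\epsilon_{i_t}u^\top\phi_{i_t}.$$
Since $h$ vanishes on the boundary, integration by parts gives $\mathbb E[(\hat f-\theta^\top\phi_0)\xi\mid Z]=u^\top\phi_0$. Given $\theta$ and the seed, the terms of the sum are martingale differences. Therefore
$$\mathbb E[\xi^2\mid Z]=u^\top\mathbf Ju,\qquad\mathbf J=\pi^2I+\sigma^{-2}\sum_ip_i\phi_i\phi_i^\top.$$
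With $u=\mathbf J^{-1}\phi_0$, the Cauchy–Schwarz inequality yields
$$R_Z\ge u^\top\mathbf Ju=\pi^2|u|^2+\sigma^{-2}\sum_ip_i(u^\top\phi_i)^2.$$

**Step 2: extracting a kernel.** Set $v_i=\sigma^{-2}p_i\,u^\top\phi_i$. Then $\phi_0-\sum_iv_i\phi_i=\pi^2u$. Using $p_i\le1$, $\sum_ip_i=n$ and Cauchy–Schwarz, we obtain
$$\Big|\phi_0-\sum_iv_i\phi_i\Big|^2\le\pi^2R_Z,\qquad\|v\|_2^2\le\frac{R_Z}{\sigma^2},\qquad\|v\|_1^2\le\frac{nR_Z}{\sigma^2}.$$
Define $w(x,z)=\sum_{i=1}^N\mathbb E[v_i\mid X_0=x,X_i=z]$. Then $T_w\phi(X_0)=\mathbb E[\sum_iv_i\phi_i\mid X_0]$. Jensen's inequality gives $L(w)\le\mathbb E\|v\|_1^2$ and $S(w)\le N\,\mathbb E\|v\|_2^2$. It also gives
$$\int\langle b_w,\Sigma b_w\rangle\,d\mu=\mathbb E|\phi(X_0)-T_w\phi(X_0)|^2\le\pi^2R.$$
Thus
$$F(w,\Sigma):=\int\langle b_w,\Sigma b_w\rangle\,d\mu+P(w)\le(\pi^2+2\sigma^{-2})R.$$

**Step 3: one kernel for all $\Sigma$.** If $S(w)>N$, then $F(w,\Sigma)>1\ge F(0,\Sigma)$. We may therefore take $w$ in the weakly compact ball $\{S(w)\le N\}$. The function $F$ is convex and norm-continuous in $w$, hence weakly lower semicontinuous, and it is affine in $\Sigma$. Since $\sup_\Sigma F(w,\Sigma)=\Phi(w)$, Fan's theorem gives $\Phi_{n,N}\le(\pi^2+2\sigma^{-2})R$.

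### A.3 Proof of Part (b)

Fix $w$, and put $t=\Phi(w)+N^{-k/(k+1)}$. Write $r_i(W)=K_{X_i}-\sum_jW_{ij}K_{X_j}$. As above, we may restrict to $\|W\|_F^2\le M$ and apply Fan's theorem. This gives
$$V=\sup_{\Sigma\in\mathcal S}\ \min_{\operatorname{diag}W=0}\ \frac1M\sum_i\big\{\langle r_i(W),\Sigma r_i(W)\rangle+\operatorname{pen}(W_i)\big\}.$$
The inner problem separates over rows.

Let $U_{ij}=w(X_i,X_j)/N$ for $j\ne i$, and $U_{ii}=0$. Write $r_i(U)=b_i+\Delta_i$ with $b_i=b_w(X_i)$. The bounds (3) apply to $\Delta_i$ and $U_i$. The zero row costs at most $1$, so the better of $0$ and $U_i$ costs at most
$$2\min\{1,\langle b_i,\Sigma b_i\rangle\}+2\|\Delta_i\|_{\mathcal H}^2+\operatorname{pen}(U_i).$$

For $\Sigma$ as in (2), let $g=\sum_j\pm\tau_jg_j\in\mathcal B$ with independent fair signs. For fixed $b$, the variable $\langle g,b\rangle$ has second moment $a=\langle b,\Sigma b\rangle$ and fourth moment at most $3a^2$. By the Paley–Zygmund inequality, its square is at least $a/2$ with probability at least $1/12$. Hence $\min\{1,a\}\le24\,\mathbb E_g\min\{1,\langle g,b\rangle^2\}$, and
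$$\mathbb EV\le48\,\mathbb E\sup_{g\in\mathcal B}\frac1M\sum_i\min\{1,\langle g,b_i\rangle^2\}+4P(w).$$
The $b_i$ are i.i.d., and $s\mapsto\min\{1,s^2\}$ is $2$-Lipschitz. Symmetrization and the Rademacher contraction inequality bound the expected supremum by
$$D(w)+4\big(\mathbb E\|b_0\|_{\mathcal H}^2/M\big)^{1/2}.$$

The functions $\sqrt{\lambda_j}\psi_j$ extend to an orthonormal basis of $\mathcal H$ by functions that vanish $\mu$-almost everywhere. So
$$\mathbb E\|b_0\|_{\mathcal H}^2=\sum_j\lambda_j\|\psi_j-T_w\psi_j\|_{L^2}^2.$$
Each term is at most $D(w)\le t$. A term with $\lambda_j\le t$ is also at most $2\lambda_j+2t\|T_w\psi_j\|_{L^2}^2$. Moreover, $\sum_j\|T_w\psi_j\|_{L^2}^2\le S(w)\le Nt$, and comparison with an integral gives
$$\sum_j\min\{t,\lambda_j\}\le\frac k{k-1}\,t^{1-1/k}.\tag{4}$$
Since $t^{1+1/k}\ge1/N$, we get $\mathbb E\|b_0\|_{\mathcal H}^2\le C_kNt^2$. Hence $\mathbb EV\le C_kt$. Taking the infimum over $w$ proves (b).

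### A.4 Proof of Part (c)

Let $t=\Phi(w)$, which is positive. If $t>\lambda_1/4$, the bound is immediate. Otherwise, every $j$ with $\lambda_j\ge4t$ has $\|\psi_j-T_w\psi_j\|_{L^2}\le1/2$, and so $\|T_w\psi_j\|_{L^2}\ge1/2$. By regularity there are $\gtrsim t^{-1/k}$ such indices. Thus $Nt\ge S(w)\gtrsim t^{-1/k}$, which gives $t\gtrsim N^{-k/(k+1)}$.

Also $|\sqrt{\lambda_1}\psi_1|\le1$, so $nt\ge L(w)\ge\lambda_1\|T_w\psi_1\|_{L^2}^2\ge\lambda_1/4$. The final assertion follows from (a), (b) and Lemma 1. ∎

## B PROOF OF THEOREM 2

### B.1 Proof of Parts (a) and (c)

We have $D(w_\lambda)=\sup_j\lambda_j\lambda^2/(\lambda_j+\lambda)^2\le\lambda$. By Cauchy–Schwarz and (4),
$$L(w_\lambda)\le S(w_\lambda)\le\sum_j\min\{1,\lambda_j/\lambda\}\le\frac k{k-1}\lambda^{-1/k}.$$
This proves $(\mathrm L_0)$. Under $(\mathrm L_\beta)$, take $\lambda=\max\{n^{-k/(k+1-2\beta)},N^{-k/(k+1)}\}$. Each term of $\Phi(w_\lambda)$ is then $\lesssim\lambda$, and Theorem 1(b) gives (a).

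In (c), the classical asymptotics $\lambda_j\asymp j^{-2s/p}$ make the pair regular after rescaling. Rescaling changes $V$ and $\Phi_{n,N}$ only by constant factors.

Partition the cube into cubes of side $h=1/\lceil N^{1/(2s+p)}\rceil$. Let $\Pi$ be the Lebesgue-orthogonal projection onto piecewise polynomials of degree at most $\lceil s\rceil$. The Bramble–Hilbert lemma gives $\|f-\Pi f\|_{L^2}\lesssim h^s\|f\|_{H^s}$ (Dupont & Scott, 1980). By scaling, the kernel of $\Pi$ satisfies $|\Pi(x,z)|\lesssim h^{-p}$, and it vanishes unless $x$ and $z$ lie in the same cube.

Let $w(x,z)$ be $\Pi(x,z)$ divided by the density of $\mu$ at $z$. Then
$$\Phi(w)\lesssim h^{2s}+\frac1n+\frac{h^{-p}}N\lesssim r_{1/2},$$
and Theorem 1 gives (c).

### B.2 A Lower Bound for Block Kernels

Work on $\{0,1\}^{\mathbb N}$ with the fair-coin measure. This space is homeomorphic to a symmetric Cantor set of positive length, and the homeomorphism carries the measure to normalized Lebesgue measure.

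For each $\ell\ge1$, take a block of $2^\ell$ orthonormal, mean-zero, $\pm1$-valued functions. Let different blocks depend on disjoint finite sets of coordinates. Put
$$\rho_\ell(x,x')=2^{-\ell}\sum_{\psi\text{ in block }\ell}\psi(x)\psi(x'),\qquad K=\sum_{\ell\ge1}\nu_\ell2^\ell\rho_\ell,$$
where $\nu_\ell=\min\{2^{-k},2^{k-1}-1\}\,2^{-k\ell}$. The series converges uniformly, and $K(x,x)\le1$. Block $\ell$ supplies the eigenvalue $\nu_\ell$ at indices $2^\ell-1,\dots,2^{\ell+1}-2$. So the pair is regular, with $c_0$ depending only on $k$.

We claim that, for any $\ell$ and $\varepsilon>0$,
$$(\mu\otimes\mu)(|\rho_\ell|>\varepsilon)\le\frac1N\quad\Longrightarrow\quad\Phi_{n,N}\ge\frac18\min\Big\{\nu_\ell,\frac1{1+n\varepsilon^2}\Big\}.\tag{5}$$
Indeed, suppose $\Phi(w)\le\nu_\ell/4$. Then $\langle\psi,T_w\psi\rangle_{L^2}\ge1/2$ for every $\psi$ in the block. Averaging over the block and using $|\rho_\ell|\le1$ gives
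$$\frac12\le\iint w\rho_\ell\le\varepsilon\sqrt{L(w)}+\sqrt{S(w)/N}\le(\varepsilon\sqrt n+1)\sqrt{\Phi(w)},$$
which proves (5).

### B.3 Proof of Part (b)

We build the blocks from dual BCH codes. Fix an integer $r\ge1$. For block $\ell$, put $s=\lceil(1-2\beta)\ell\rceil$. Its coordinates encode a sign $\zeta$, a vector $c\in\mathbb F_2^{\ell-s}$ and a vector $a\in\mathbb F_{2^s}^r$. With $\operatorname{Tr}:\mathbb F_{2^s}\to\mathbb F_2$ the trace, define
$$\psi_{v,z}=\zeta\,(-1)^{v\cdot c+\operatorname{Tr}g_a(z)},\qquad g_a(z)=\sum_{j=1}^ra_jz^{2j-1},$$
for $v\in\mathbb F_2^{\ell-s}$ and $z\in\mathbb F_{2^s}$. Averaging over $\zeta$ shows that these functions have mean zero. Averaging over $c$ and $a_1$ shows that they are orthonormal. Also,
$$|\rho_\ell(x,x')|=\mathbf 1\{c=c'\}\,2^{-s}\Big|\sum_z(-1)^{\operatorname{Tr}g_{a-a'}(z)}\Big|.$$

Weil's bound states that $|\sum_z(-1)^{\operatorname{Tr}g(z)}|\le(\deg g-1)2^{s/2}$ for every polynomial $g$ of odd degree over $\mathbb F_{2^s}$ (Lidl & Niederreiter, 1997, Theorem 5.38). Hence $|\rho_\ell|\le\varepsilon:=2r2^{-s/2}$ unless $a=a'$, an event of probability $2^{-rs}$.

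Let $\ell$ be the least integer with $2^\ell\ge(nr^2)^{1/(k+1-2\beta)}$. Then $n\varepsilon^2\le4\cdot2^{k\ell}$ and $2^{-rs}\le n^{-r(1-2\beta)/(k+1)}$. By (5),
$$\Phi_{n,N}\ge c_k(nr^2)^{-k/(k+1-2\beta)}\qquad\text{whenever}\quad r\ge\frac{k+1}{1-2\beta}\cdot\frac{\log N}{\log n}.\tag{6}$$

It remains to check $(\mathrm L_\beta)$. The function $2^\ell\rho_\ell(x,\cdot)$ has squared $L^2$ norm $2^\ell$ and is supported on a set of measure $2^{s-\ell}$. Its $L^1$ norm is therefore at most $2^{s/2}$. Since $0<1/2-\beta<k$,
$$\|w_\lambda(x,\cdot)\|_{L^1}\le\sqrt2\sum_{\ell\ge1}\min\{1,2^{-k\ell}/\lambda\}\,2^{(1/2-\beta)\ell}\lesssim\lambda^{-(1/2-\beta)/k}.$$
Take $r=\lceil\alpha(k+1)/(1-2\beta)\rceil$. Part (a), (6) and Theorem 1 now give (b). ∎

## C PROOF OF THEOREM 3

### C.1 Upper Bound

**Step 1: a bound for each $(d,m)$.** Let $\hat\lambda_j$ be the eigenvalues of $\mathbf K/M$ in decreasing order, padded with zeros. The sum $\sum_{j>a}\hat\lambda_j$ is the least average squared distance from the $K_{X_i}$ to a subspace of $\mathcal H$ of dimension at most $a$. Comparison with the leading population eigenspace gives $\mathbb E\sum_{j>a}\hat\lambda_j\le\sum_{j>a}\lambda_j$. Taking $a=\lfloor d/2\rfloor$, we obtain $\mathbb E\hat\lambda_{d+1}\le C_kd^{-k}$.

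Apply Lemma 2 to the span of the leading $\min\{d,M\}$ eigenvectors of $\mathbf K$. The resulting $W$ satisfies
$$M^{-1}\|(I-W)\mathbf K^{1/2}\|_{\rm op}^2\le(1+C)^2\hat\lambda_{d+1}.$$
Deleting its diagonal does not increase the penalty. The deletion changes $(I-W)\mathbf K^{1/2}$ by a matrix of squared Frobenius norm $\sum_iW_{ii}^2\mathbf K_{ii}\le\|W\|_F^2$. Hence, for $1\le m\le d$,
$$\mathbb EV\le C_k\Big\{d^{-k}+\frac d{mn}+\Big(\frac{Cd}m\Big)^{2m}N^{-1/3}\Big\}.\tag{7}$$

**Step 2: choosing $d$ and $m$.** Put $T=n^{1/k}$ and $q_*=\min\{q,T\}$. Since $(nT)^{-k/(k+1)}=1/n$, by Lemma 1 it suffices to prove $\mathbb EV\le C_k(nq_*)^{-k/(k+1)}$. Fix an absolute constant $\delta\in(0,1)$ with
$$4\delta\{1+\log(2C/\delta)\}\le1/6.$$

If $N<n^6$, then $q\le6\log n/\log\{2+T/(6\log n)\}\le C_k$. So if $N<n^6$ or $\delta q_*<1$, the number $q_*$ is bounded, and Theorem 2(a) with $\beta=0$ suffices.

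Otherwise, take $m=\lfloor\delta q_*\rfloor$ and $d=\lceil(mn)^{1/(k+1)}\rceil$. Then $\delta q_*/2\le m\le T$ and $m\le d\le2T$. The first two terms of (7) are at most $C_k(nq_*)^{-k/(k+1)}$.

For the third term, put $\Lambda=\log(2+T/\log N)$. Then $q_*\le(\log N)/\Lambda\le2\log N$. Also $T/q=\Lambda T/\log N\le e^{2\Lambda}$, so $\log(T/q_*)\le2\Lambda$. The function $s\mapsto s\log(2CT/s)$ increases on $(0,T]$. Therefore
$$2m\log\frac{Cd}m\le2\delta q_*\{\log(2C/\delta)+2\Lambda\}\le\frac16\log N.$$
The third term is thus at most $N^{-1/6}\le1/n\le(nq_*)^{-k/(k+1)}$.

### C.2 Lower Bound

Apply (6) with $\beta=0$ and $r=\lceil(k+1)\log N/\log n\rceil$. This gives a pair with
$$\Phi_{n,N}\gtrsim\{n(\log N/\log n)^2\}^{-k/(k+1)}.$$

Next, in the construction of Section B.2, let each block consist of independent signs. By Hoeffding's inequality, (5) applies with $\varepsilon^2=2^{1-\ell}\log(2N)$. Choosing $2^\ell\asymp(n\log N)^{1/(k+1)}$ gives $\Phi_{n,N}\gtrsim(n\log N)^{-k/(k+1)}$.

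Both pairs are regular, so Theorem 1(c) supplies the term $1/n$. Theorem 1(a) transfers all three bounds to $\mathcal R^*_{n,N}$. ∎

## D PROOF OF LEMMA 1

Given all covariates and responses, the estimator has mean $\sum_iv_iy_i$ and variance at most $n^{-1}\|v\|_1\sum_i|v_i|y_i^2$. Averaging over the errors and using $|f_0|\le\|f_0\|_{\mathcal H}$ gives (1).

Because $\hat W$ is unique, permuting $X_0,\dots,X_N$ permutes its rows and columns in the same way. By exchangeability, the expectation of (1) for row $0$ equals the expectation of its average over all $M$ rows. That average is at most $(\|f_0\|_{\mathcal H}^2+\sigma^2)J(\hat W)$. ∎

## E PROOF OF LEMMA 2

We prove a rank bound, turn it into a trace inequality, and then apply duality. All constants in this section are absolute.

### E.1 A Rank Bound with a Perturbation

**Claim.** *There is $\eta\in(0,1/2)$ with the following property. Let $1\le m\le d$, and let $A$ be an $r\times r$ matrix with unit diagonal and rank at most $d$. Suppose Euclidean vectors $u_i,v_j$ satisfy*
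$$|u_i||v_j|\le\eta\quad\text{for all }i,j,\qquad|A_{ij}-\langle u_i,v_j\rangle|\le2\eta\sqrt{m/d}\quad\text{for }i\ne j.$$
*Then $r\le(96ed/m)^m$.*

*Proof.* Let $\Gamma$ be a matrix with $d$ rows and independent $N(0,1/d)$ entries. Put $F_{ij}=A_{ij}-\langle\Gamma u_i,\Gamma v_j\rangle$, so that $\operatorname{rank}F\le2d$.

The difference $\langle\Gamma u_i,\Gamma v_j\rangle-\langle u_i,v_j\rangle$ is an average of $d$ independent centered variables with subexponential norm $O(\eta)$. By Bernstein's inequality, its $L^{2m}$ norm is $O(\eta(\sqrt{m/d}+m/d))$. Since $m\le d$, this is at most $C_1\eta\sqrt{m/d}$.

Choose $\eta$ so that $(2+C_1)^2\eta^2\le1/(24e)$. Then
$$\mathbb EF_{ii}\ge\tfrac12,\qquad\mathbb EF_{ii}^{2m}\le4^m,\qquad\mathbb EF_{ij}^{2m}\le\Big(\frac m{24ed}\Big)^m\quad(i\ne j).$$
Counting monomials of degree $m$ in $2d$ variables shows that the matrix $(F_{ij}^m)$ has rank at most $\binom{2d+m-1}m\le(3ed/m)^m$. Change the signs of its rows to make the diagonal nonnegative. The inequality $(\operatorname{tr}Y)^2\le\operatorname{rank}(Y)\|Y\|_F^2$ then gives
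$$\Big(\sum_i|F_{ii}|^m\Big)^2\le\Big(\frac{3ed}m\Big)^m\sum_{i,j}F_{ij}^{2m}.$$
Taking expectations, with Jensen's inequality on the left,
$$r^24^{-m}\le r(12ed/m)^m+r^28^{-m}.$$
Since $8^{-m}\le4^{-m}/2$, we get $r\le2(48ed/m)^m\le(96ed/m)^m$. ∎

### E.2 A Trace Inequality

Let $A=B+G+H$ be $M\times M$ matrices with $\operatorname{rank}A\le d$, and let $\|\cdot\|_*$ denote the nuclear norm. We show that
$$\operatorname{tr}A\le C\|B\|_*+C\sqrt{\frac{dM}m}\Big(\sum_i\|G_i\|_\infty^2\Big)^{1/2}+\Big(\frac{Cd}m\Big)^mM^{1/3}\|H\|_F.\tag{8}$$

By the singular value decomposition, we can write $B_{ij}=\langle u_i,v_j\rangle$ with $\sum_j|v_j|^2\le M$ and $\sum_i|u_i|^2\le\|B\|_*^2/M$. Put
$$t_i=\max\{1,|v_i|\},\qquad g_i=\|G_i\|_\infty,\qquad h_i=\|H_i\|_2,\qquad\varepsilon=\eta\sqrt{m/d},$$
and define
$$s_i=\frac{2|u_i|t_i}\eta+\frac{g_i}\varepsilon+\frac{h_i}{M^{1/4}},\qquad\mathcal I=\{i:A_{ii}>s_i\}.$$

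We first bound $|\mathcal I|$. Since $1\le t_i\le\sqrt M$, the set $\mathcal I$ splits into at most $1+\log_2M$ classes, within each of which the $t_i$ differ by a factor of at most $2$.

Consider a class of size $r$. Join distinct $i,j$ in it by an edge if $|H_{ij}|>\varepsilon A_{ii}$ or $|H_{ji}|>\varepsilon A_{jj}$. Row $i$ creates at most $h_i^2/(\varepsilon A_{ii})^2\le\sqrt M/\varepsilon^2$ edges, so the average degree is at most $2\sqrt M/\varepsilon^2$. By Turán's theorem, there is an independent set of size at least $r\varepsilon^2/(3\sqrt M)$.

On this set, the matrix $(A_{ij}/A_{ii})$ satisfies the hypotheses of the Claim with vectors $u_i/A_{ii}$ and $v_j$. Indeed, $|u_i||v_j|\le2|u_i|t_i\le\eta A_{ii}$, and $|G_{ij}+H_{ij}|\le2\varepsilon A_{ii}$ for $i\ne j$. Summing over the classes,
$$|\mathcal I|\le(1+\log_2M)\,\frac{3\sqrt M}{\varepsilon^2}\Big(\frac{96ed}m\Big)^m\le\Big(\frac{C_2d}m\Big)^{2m}M^{2/3}.$$

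For $i\notin\mathcal I$ we have $A_{ii}\le s_i$. For every $i$ we have $A_{ii}\le|u_i|t_i+g_i+h_i\le s_i+h_i$. Using Cauchy–Schwarz and $\sum_it_i^2\le2M$,
$$\operatorname{tr}A\le\sum_is_i+\sum_{i\in\mathcal I}h_i\le\frac{2\sqrt2}\eta\|B\|_*+\frac{\sqrt M}\varepsilon\Big(\sum_ig_i^2\Big)^{1/2}+\big(M^{1/4}+|\mathcal I|^{1/2}\big)\|H\|_F.$$
This proves (8).

### E.3 Duality

For any $M\times M$ matrix $A$, let $\mathcal N(A)$ be the infimum of the right side of (8) over all decompositions $A=B+G+H$. This is a seminorm.

The matrices whose rows all lie in $E$ form a linear space, and each has rank at most $d$. On this space, (8) gives $\operatorname{tr}A\le\mathcal N(A)$. By the Hahn–Banach theorem, the trace extends from this space to a functional $A\mapsto\sum_{i,j}W_{ij}A_{ij}$ that is dominated by $\mathcal N$ on all matrices.

Take $A$ with row $i$ equal to $u\in E$ and all other rows zero. This gives $(Wu)_i=u_i$. Next, use the three decompositions in which only one of $B,G,H$ is nonzero. They give the dual bounds
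$$\|W\|_{\rm op}\le C,\qquad\Big(\sum_i\|W_i\|_1^2\Big)^{1/2}\le C\sqrt{\frac{dM}m},\qquad\|W\|_F\le\Big(\frac{Cd}m\Big)^mM^{1/3}.$$
Squaring the last two bounds and enlarging $C$ completes the proof. ∎
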